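# TWO-CLUSTER FORMATION AND A PARITY LAW FOR ONE-DIMENSIONAL CONSENSUS-BASED OPTIMIZATION WITH BALANCED REPULSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When attraction and repulsion have equal rates, two noise-free particles of repulsive consensus-based optimization (R-CBO) keep a constant distance while they chase a moving minimizer. We ask whether larger swarms also keep their size. We work in one dimension, with equal rates, no exploration noise, distinct initial positions and the objective $(x-B_t)^2$, where $B$ is a Brownian motion. For every $N\ge3$, the swarm almost surely condenses into at most two clusters. If $N$ is even, then with positive probability it keeps a bounded diameter and tracks the minimizer with bounded average loss. If $N$ is odd, then almost surely its diameter is unbounded and it stays in a half-line forever. In that case the probability that the swarm brackets the minimizer at time $t$ tends to $1-\sqrt{3/8}$, whatever the odd number $N$, the common rate, the temperature and the initial positions.

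*Key words and phrases.* Consensus based optimization; repulsion; clustering; integrated Brownian motion.

## 1. Introduction

Consensus-based optimization (CBO) [10] moves particles toward a Gibbs-weighted average of their positions, and under suitable conditions the particles merge [8]. A merged swarm cannot follow a moving minimizer. Proposed remedies for premature merging include an average drift [3] and, for static objectives, a non-vanishing noise [5].

Bae, Ha, Kang, Min and Yoo [2] instead add a repulsion, with a rate close to the attraction rate, so that the cloud should neither collapse nor disperse. Their tracking theorem concerns two noise-free particles on a line with equal rates. It rests on the fact that the distance between the two is conserved. We know of no analysis of this balanced regime for more particles.

In this paper we ask what becomes of that conservation law when particles are added. We answer for every $N$, using the one-dimensional version of the convex online benchmark of [2].

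The swarm condenses into two clusters, and the asymptotically conserved quantity is the sum of the positions in one cluster minus the sum in the other. For equal clusters this fixes their distance. For unequal clusters it ties their distance to their location. The swarm then widens as it moves one way and shrinks to a point at a finite location as it moves the other way. An odd swarm has no equal split.

After such a collapse the swarm does not restart when the minimizer comes back. It waits until the time integral of the minimizer regains its running maximum. This delay produces the constant $1-\sqrt{3/8}$.

The delay is a random instance of the entry–exit effect in slow–fast systems [11]. Integrated Brownian motion reflected at its running extremum is studied in [4], following Lapeyre. Testing a cluster through the growth rate of its width is standard for coupled oscillators; see [6]. We use two known facts about integrated Brownian motion, stated in (2.3) and (2.4).

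Section 2 states the theorem, and Section 3 collects basic estimates. Section 4 shows that well-separated clusters persist, and Section 5 shows that clusters emerge. Section 6 completes the proof.

**Notation.** The letters $c,C$ denote positive constants depending only on $N$ and the model parameters, unless stated otherwise. The same applies to $O(\cdot)$, $\asymp$ and "large" in the lemmas. Time dependence is written $D_t$ or $D(t)$, or omitted.

## 2. R-CBO with balanced rates

The R-CBO model of [2] reads
$$dx_i=\lambda_0(M-x_i)dt-\lambda_1N\omega_i(\bar x-x_i)dt+\sigma(M-x_i)\odot dW_t,\tag{2.1}$$
where $\omega_i=e^{-\beta L(t,x_i)}/\sum_je^{-\beta L(t,x_j)}$, $M=\sum_i\omega_ix_i$ and $\bar x=\frac1N\sum_ix_i$. Our framework is the following.

- $(\mathcal F1)$: $d=1$, $\sigma=0$, $\lambda_0=\lambda_1=\lambda>0$, $\beta>0$ and $N\ge3$.
- $(\mathcal F2)$: $L(t,x)=(x-B_t)^2$ for a standard Brownian motion $B$, called the target.
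- $(\mathcal F3)$: The initial data are deterministic and $x_1(0)<\dots<x_N(0)$.

Passing to $\sqrt\lambda\,x_i(t/\lambda)$ and $\beta/\lambda$, we may take $\lambda=1$. Put
$$y_i=x_i-\bar x,\quad m=\sum_i\omega_iy_i,\quad w(x)=\frac{Ne^{-\beta(x-B)^2}}{\sum_je^{-\beta(x_j-B)^2}},\quad w_i=w(x_i).$$
With $v(x)=(w(x)-1)(x-\bar x)+m$, the system becomes
$$\dot x_i=v(x_i),\qquad \dot{\bar x}=2m,\qquad \dot y_i=(w_i-1)y_i-m.\tag{2.2}$$
Solutions are global. The particles keep their order because they all solve the same scalar equation.

For $1\le k<N$ define
$$D=x_N-x_1,\qquad H_k=(x_k-x_1)+(x_N-x_{k+1}),\qquad \mathcal C_k=\Big\{\sup_te^tH_k(t)<\infty\Big\}.$$
Let $\mathcal B=\{H_{N/2}\to0,\ \sup_tD_t<\infty\}$ for even $N$, and $\mathcal B=\emptyset$ for odd $N$.

Finally, set $I_t=\int_0^tB_sds$ and $S_t=\max_{s\le t}I_s$. By Goldman [7] (see also [1, Section 3.2]),
$$\mathbb P(S_1\le\varepsilon)\le C\varepsilon^{1/6}.\tag{2.3}$$
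Majumdar, Rosso and Zoia [9, (7)–(8)] computed
$$p_*:=\mathbb P(I_1=S_1)=1-\sqrt{3/8}.\tag{2.4}$$
We use (2.4) only for the numerical value of $p_*$.

**Theorem 2.1.** *Assume $(\mathcal F1)$–$(\mathcal F3)$.*

(1) *Almost surely, exactly one of the events $\mathcal B$ and $\mathcal C_k$, $k\ne N/2$, occurs. Every $\mathcal C_k$, $1\le k<N$, has positive probability.*

(2) *If $N$ is even, then with positive probability $\mathcal C_{N/2}$ occurs, $D_t$ has a finite positive limit, and*
$$\limsup_{T\to\infty}\frac1T\int_0^TL(t,\bar x_t)dt<\infty.$$

(3) *Let $k>N/2$ and $\kappa=2k/N-1$. Almost surely on $\mathcal C_k$,*
$$\liminf_{t\to\infty}x_1(t)\in\mathbb R,\qquad\liminf_{t\to\infty}D_t=0,\qquad\limsup_{t\to\infty}D_t=\infty.$$
*Under $\mathbb P(\cdot\mid\mathcal C_k)$, with errors $O_{\mathbb P}(1)$ that are tight as $t\to\infty$,*
$$x_i(t)=\begin{cases}(1-\kappa)B_t\mathbf 1_{\{I_t=S_t\}}+O_{\mathbb P}(1),&i\le k,\\(1+\kappa)B_t\mathbf 1_{\{I_t=S_t\}}+O_{\mathbb P}(1),&i>k.\end{cases}\tag{2.5}$$
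*Moreover, $\mathbb P\big(x_1(t)<B_t<x_N(t)\mid\mathcal C_k\big)\to p_*$. For $k<N/2$ the mirror statements hold.*

In Sections 3–5, a *state* is a pair $(x,B)$ with $x_1\le\dots\le x_N$ and $D>0$, taken up to a common translation. We may therefore restart the process with $B_0=0$. We use reflection symmetry freely.

## 3. Basic estimates

### 3.1. A target outside the swarm

Let $\rho=\operatorname{dist}(B,[x_1,x_N])$ and $\delta=\max_iw_i-\min_iw_i$. We have $y_N,|y_1|\ge D/N$ and $|x_i-B|\le D+\rho$. Since the $w_i$ have mean one,
$$|\dot x_i|\le2\delta D,\qquad|\dot D|\le\delta D,\qquad\delta\le\min\{N,\,CD(D+\rho)\}.\tag{3.1}$$
If $B\ge x_N$, then $w_1\le\dots\le w_N$, and hence
$$\delta\ge1-e^{-\beta D(D+2\rho)},\qquad\dot x_N\ge m=\frac1{N^2}\sum_{i<j}(w_j-w_i)(y_j-y_i)\ge\frac{\delta D}{N^2}.\tag{3.2}$$

**Lemma 3.1.** *Let $B^*_t=\max_{s\le t}|B_s|$.*

(1) *$\rho_t\le\rho_0+2B_t^*$ and $1/D_t\le1+1/D_0+Ct(1+\rho_0+B^*_t)$.*

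(2) *The set $\{t:\rho_t=0\}$ is almost surely unbounded.*

(3) *If $\rho_0=0$, then $\mathbb E\int_0^TD\rho\,dt\le CT$.*

*Proof.* By (3.2), the nearer end of the swarm never retreats from an outside target. This gives the bound on $\rho$. It also gives (2), since $B$ is unbounded in both directions. While $D\le1$, (3.1) gives $\frac d{dt}D^{-1}\le C(1+\rho)$, which completes (1).

Itô's formula for $\rho^2=(B-x_N)_+^2+(x_1-B)_+^2$ and (3.2) yield $\mathbb E\int_0^T\delta D\rho\le N^2T/2$. Finally,
$$D\rho\le\delta D\rho+D\rho\,e^{-2\beta D\rho}\le\delta D\rho+C.\qquad\square$$

The next lemma says that the median of an odd swarm falls behind the mean while the swarm chases an outside target. Set $Q=D$ for odd $N$ and $Q=H_{N/2}$ for even $N$.

**Lemma 3.2.** (1) *Let $B\ge x_N$. Suppose that $y_j\le0$ and $2j\ge N+1$, or that $y_j\ge0$ and $2j\le N+1$. Then $\dot y_j\le-\delta D/N^3$.*

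(2) *If $\rho>0$ on $(t_0,t_1)$, then on $[t_0,t_1]$,*
$$Q_t+|D_t-D_{t_0}|\le C(Q_{t_0}+Q_{t_1}).$$

*Proof.* (1) From (2.2),
$$-N\dot y_j=\sum_i(w_i-w_j)(y_i+y_j).$$
Consider the first case. The terms with $i<j$ are nonnegative, and the term $i=1$ is at least $(w_j-w_1)D/N$. For $i>j$ both factors are nondecreasing in $i$, and
$$\sum_{i>j}(y_i+y_j)=\sum_{i\le j}|y_i|-(N-j)|y_j|\ge|y_1|\ge D/N.$$
By Chebyshev's sum inequality, these terms contribute at least $(w_N-w_j)D/N^2$. This proves the first case. The substitution $(y_i,w_i)\mapsto(-y_{N+1-i},-w_{N+1-i})$ in the sum gives the second.

(2) Assume $B\ge x_N$. For odd $N$, part (1) always applies to $j=(N+1)/2$. Thus $\int_{t_0}^{t_1}\delta D\le N^3(D_{t_0}+D_{t_1})$, and (3.1) gives the claim.

Let $N=2n$. At a zero of $y_i$ we have $\dot y_i=-m<0$. So the interval splits into three consecutive, possibly empty, pieces on which
$$y_n\ge0,\qquad y_n<0<y_{n+1},\qquad y_{n+1}\le0,$$
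respectively. By (1), $\int\delta D$ over a nonempty first piece is at most $N^3y_n(t_0)\le N^3Q_{t_0}$. Over the third piece it is likewise at most $N^3Q_{t_1}$.

On the middle piece, $H^+=x_N-x_{n+1}$ and $H^-=x_n-x_1$ satisfy
$$\dot H^+=(w_N-1)H^++(w_N-w_{n+1})y_{n+1}\ge\delta H^+/N,\qquad\dot H^-\le-\delta H^-/N.$$
Hence both $Q$ and $\int\delta Q$ are at most $C(Q_{t_0}+Q_{t_1})$ there. The difference between the means of the two halves is within $Q$ of $D$, and by (3.3) below its derivative is $O(\delta Q)$. This proves (2). $\square$

### 3.2. Two groups

Fix $k$, and write $q=k/N$, $p=1-q$, $\kappa=q-p$ and $H=H_k$. Let $a$ and $b$ be the means of the right group ($i>k$) and the left group ($i\le k$). Set
$$G=a-b,\quad z=\frac{a+b}2,\quad\xi=B-z,\quad J=pa-qb,\quad\alpha=\sum_{i>k}\omega_i.$$
Then $G\le D\le G+H$. Also $y_i=qG+O(H)$ on the right and $y_i=-pG+O(H)$ on the left. Substitution in (2.2) shows that $m$, $p\dot a$ and $q\dot b$ all equal $(\alpha-p)G+O(\delta H)$. Therefore
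$$\dot J=O(\delta H),\qquad2pq\,\dot z=(\alpha-p)G+O(H),\qquad G=2J+2\kappa z.\tag{3.3}$$
The quantity $J$ replaces the conserved distance of [2].

If $z\ge B+H$, no right particle outweighs a left one, so $\alpha\le p$. Hence, for $s\le t$,
$$z_t\le\max\Big\{z_s,\max_{[s,t]}(B+H)\Big\}+C\int_s^tH.\tag{3.4}$$

Let $H^\pm$ be the widths of the right and left groups. Let $\gamma^\pm$ be the maximum, over the interval spanned by the corresponding group, of
$$v'(x)=-1+w(x)\big[1-2\beta(x-\bar x)(x-B)\big].\tag{3.5}$$
Then $\dot H^\pm\le\gamma^\pm H^\pm$.

Call a state *clustered* if $H\le G/(2N)$ and $\mathcal E:=H(1+D+\rho)^2\le1$. Define
$$F(\theta)=\frac{e^\theta-1}{q+pe^\theta},\qquad Y_t=\sup_{s\le t}\big(|B_t-B_s|-(t-s)\big).$$
The function $F$ is increasing and Lipschitz, with $F(\theta)=\theta+O(\theta^2)$ and $|F(\theta)|\asymp\min\{1,|\theta|\}$.

**Lemma 3.3.** *Suppose that the state is clustered on $[s,t]$.*

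(1) *On this interval, $\dot z=\frac G2F(2\beta G\xi)+O(\mathcal E)$.*

(2) *If $G$ is large throughout, then $\operatorname{sgn}(\xi)\dot z\ge cG\ge1$ whenever $|\xi|\ge1$. Once $|\xi|\le1$ has occurred, $|\xi|\le1+Y$ for the rest of the interval.*

(3) *$H_t\le H_s\exp\big(C\int_s^t(1+D\rho)\big)$.*

(4) *If $1\le R\le G\le2R$ throughout, then*
$$H_t\le H_s\exp\Big(-cR^2(t-s)+CR|z_t-z_s|+CR\int_s^t(1+|\xi|)\Big).$$

*Proof.* We have $\log\frac{q\alpha}{p(1-\alpha)}=2\beta G\xi+O(H(D+\rho))$. Together with (3.3), this gives (1) and then the first part of (2). For the second part, integrate from the last time at which $|\xi|\le1$.

On the right group's interval, $c\alpha\le w(x)\le C$ and $G/(2N)\le x-\bar x\le D$. There we also have $x-B\ge-\rho-H$ and $x-B\ge G/4-|\xi|$. Thus (3.5) gives
$$\gamma^+\le C(1+D\rho),\qquad\gamma^+\le C+CG|\xi|-c\alpha G^2.$$
The same holds for $\gamma^-$ with $1-\alpha$ in place of $\alpha$. The first bound proves (3). For (4), use the second bound and the following consequence of (3.3), with its analogue for $1-\alpha$:
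$$\int_s^t\alpha G\ge pR(t-s)-C|z_t-z_s|-C(t-s).\qquad\square$$

## 4. Persistence of two clusters

### 4.1. Regular horizons

Call $T$ *regular* if
$$|B_t-B_s|\le T^{0.01}(1+|t-s|)^{1/2}\ \ (s,t\le T),\qquad\int_0^TY\le2T,\qquad\max_{[0,T/2]}(\pm I)\ge T^{1.49}.$$

Almost surely all sufficiently large $T$ are regular. The first condition follows from Gaussian tails and the third from (2.3) and scaling, in both cases by the Borel–Cantelli lemma along dyadic times. For the second, $Y$ is the maximum of two reflected Brownian motions with drift $-1$. Each is ergodic, with an exponential invariant law of mean $1/2$. This also shows that $(Y_t)$ is tight and that the time averages of $Y^2$ are almost surely bounded.

For large regular $T$ we have $|B|\le2T^{0.51}$ and $1+Y\le T^{0.02}$ on $[0,T]$. Since $\dot S=B\mathbf 1_{\{I=S\}}$ almost everywhere and $S_{T^{0.8}}\le2T^{1.31}$, some $\tau\in[T^{0.8},T/2]$ satisfies
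$$I_\tau=S_\tau,\qquad B_\tau\ge T^{0.49}.\tag{4.1}$$

### 4.2. Unequal clusters

**Lemma 4.1.** *Let $\kappa>0$, let $T$ be large and regular, and put $t_0=T^{0.8}$ and $\ell=T^{0.92}$. Suppose that on $[t_0,t_*]$, where $t_*\le T$,*
$$H\le T^{-15},\quad|J|\le T^{0.38},\quad D+\rho\le T^{0.52},\quad1/D_t\le tT^{0.52}.\tag{4.2}$$

(1) *On $[2t_0,t_*]$, we have $1/G_t=2\beta\kappa(S_t-I_t)+O(T^{1.4})$.*

(2) *If $\tau\in[t_0,t_*-2\ell]$ satisfies (4.1), then on $[\tau+\ell,\tau+2\ell]$,*
$$|\xi|\le1+Y,\qquad G=2\kappa B_\tau+O(T^{0.47}).$$

*Proof.* Put $U=1/G$ and $\nu=2\beta\kappa$. The state is clustered, $T^{-0.52}\le U\le2T^{1.52}$ and $U_{t_0}\le2T^{1.32}$. By (3.3) and Lemma 3.3(1),
$$\dot U=-\kappa UF(2\beta\xi/U)+O(T^{-10}),\qquad\xi=B-\frac G{2\kappa}+O(T^{0.38}).$$
Consequently,
$$\dot U=-\nu B+O(T^{0.4})\quad\text{if }U\ge T,\tag{4.3}$$
$$\operatorname{sgn}(\xi)\dot U\le-c\min\{U,|\xi|\}\quad\text{if }|\xi|\ge1.\tag{4.4}$$

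(1) Integrate (4.3) from the last time at which $U\le T$, or from $t_0$ if there is none. This gives
$$U_t\le\nu(S_t-I_t)+CT^{1.4}\quad\text{on }[t_0,t_*].\tag{4.5}$$

For the lower bound, suppose $t\ge2t_0$ and $B_t\le-T^{0.4}$. Regularity gives $\xi\le-T^{0.4}/2$ on $[t-T^{0.7},t]$. Then (4.4) yields $U_t\ge cT^{1.1}>T$. Together with (4.3), this shows that
$$\frac d{dt}\max\{U,T\}\ge-\nu B-CT^{0.4}\quad\text{a.e. on }[2t_0,t_*].$$
Thus $U_t\ge\nu(I_s-I_t)-CT^{1.4}$ for all $s\in[2t_0,t]$. Since $|I|\le CT^{1.31}$ on $[0,2t_0]$, assertion (1) follows.

(2) On $[\tau,\tau+2\ell]$ we have $|B-B_\tau|\le2T^{0.47}$. So $\xi\ge T^{0.49}/2$ whenever $G\le T^{0.45}$. By (4.5), $U_\tau\le CT^{1.4}$. Hence (4.4) gives $G\ge T^{0.45}$ on $[\tau+CT^{0.91},\tau+2\ell]$.

By Lemma 3.3(2), $|\xi|\le1$ occurs within a further time $CT^{0.52}$, and $|\xi|\le1+Y$ afterwards. The formula for $G$ follows from (3.3). $\square$

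### 4.3. Separated states

Let $\eta=1/(20N)$ and
$$\Sigma_R=\Big\{D\ge R,\ \min_i|x_i-B|\ge|\bar x-B|+\eta D\Big\}.$$
In such a state, $\bar x$ and $B$ lie in the same gap $(x_k,x_{k+1})$, at distance at least $\eta D$ from its ends. We call $k$ the *index* of the state.

**Proposition 4.2.** *There is $R_0$ such that, from any state in $\Sigma_{R_0}$ of index $k$, the following holds with probability at least $1/2$. The event $\mathcal C_k$ occurs and, if $k=N/2$, so do the conclusions of Theorem 2.1(2).*

*Proof.* Assume $\kappa\ge0$ and $B_0=0$, and put $T_0=D_0^2$. We work on the event that every $T\ge T_0$ is regular and satisfies $\int_0^TD\rho\le T^{1.1}$. By Lemma 3.1(3) and Markov's inequality at the times $2^nT_0$, its probability tends to one as $D_0\to\infty$, uniformly in the state.

• **Step A (the groups contract).** Let $\mu=\min\{y_{k+1},-y_k\}$ and $r=\min\{x_{k+1},-x_k\}$. Both start at $\eta D_0$ or above. Let $t_1$ be the first time at which $\min\{\mu,r\}=D_0^{0.9}$, capped at $D_0$.

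On $[0,t_1]$ we have $|B|\le2D_0^{0.52}$, so the bracket in (3.5) is negative on both groups' intervals. Therefore $H_t\le D_0e^{-t}$, and $\phi_i=\omega_iy_i$ is nonincreasing in $i$ within each group. Since $\omega_k+\omega_{k+1}\ge1/N$,
$$\dot y_{k+1}=-y_{k+1}+N\phi_{k+1}-\sum_i\phi_i\ge-y_{k+1}+\phi_{k+1}+|\phi_k|\ge-y_{k+1}+\frac\mu N.$$
The same inequality holds for $-y_k$. Hence $\mu_t\ge\eta D_0e^{-(1-1/N)t}$.

Since $b<0<a$, we have $G/N\le J\le G$. Also $|J_t-J_s|\le CD_0e^{-s}$ for $s\le t\le t_1$, by (3.3). It follows that $D\le CD_0$ and
$$\mu_t\ge G_t/N-H_t\ge D_0e^{-s}\big(\eta N^{-2}e^{s/N}-C\big).$$
Fix a constant $s$ that makes the bracket at least one, and use the earlier bound for $t\le s$. We obtain $\mu\ge c_1D_0$ on $[0,t_1]$, with $0<c_1\le\eta$.

If $x_{k+1}\le c_1D_0/2$, then $x_k\le-3c_1D_0/2$. In that case $w_{k+1}\ge1$ and
$$\dot x_{k+1}\ge m\ge\mu/N-NDe^{-cD_0^2}>0.$$
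With the mirror statement, this gives $r\ge c_1D_0/2$. Thus $t_1=D_0$.

On $[D_0/4,D_0]$ the state is clustered, $G\asymp D_0$ and $|\xi|\le CD_0$. By Lemma 3.3(2), $|\xi|\le1$ occurs within a bounded time. Hence, on $[D_0/2,D_0]$,
$$|\xi|\le1+Y\le D_0^{0.04},\qquad|z|\le3D_0^{0.52},$$
and $G$ varies by $O(D_0^{0.52})$. Lemma 3.3(4) now gives
$$H(D_0)\le e^{-cD_0^3}=e^{-cT_0^{3/2}}.$$

• **Step B (the groups stay narrow).** Let $\zeta$ be the first time $t\ge D_0$ with $H_t=(T_0+t)^{-20}$. Take a finite $t_*\in[D_0,\zeta]$ and put $T=T_0+t_*$. By (3.3), (3.4) and Lemma 3.1(1), on $[D_0,t_*]$,
$$|J_t-J(D_0)|\le1,\qquad D+\rho\le CT^{0.51},\qquad1/D_t\le CtT^{0.51}.\tag{4.6}$$
Since $t_*$ is arbitrary, the state is clustered up to $\zeta$. We claim that $H(t_*)\le e^{-T}$.

◇ *Case B.1: $T\le T_0^{4/3}$.* Lemma 3.3(3) gives $H(t_*)\le\exp(-cT^{9/8}+CT^{1.1})$.

◇ *Case B.2: $T>T_0^{4/3}$ and $\kappa=0$.* Here $G=2J$ stays within $2$ of $G(D_0)\asymp D_0$, and $|\xi|\le1+Y$ persists. Lemma 3.3(4) on $[D_0,t_*]$ gives $H(t_*)\le\exp(-cD_0^2T+CD_0T)$.

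◇ *Case B.3: $T>T_0^{4/3}$ and $\kappa>0$.* Now $|J|\le CD_0\le CT^{3/8}$, so (4.6) implies (4.2). Choose $\tau\in[T^{0.8},T/2]$ satisfying (4.1). By Lemma 4.1(2), Lemma 3.3(4) applies on $[\tau+\ell,\tau+2\ell]$ with $R=\frac32\kappa B_\tau$. It multiplies $H$ by at most $e^{-cR^2\ell}\le e^{-cT^{1.9}}$. On the rest of $[D_0,t_*]$, Lemma 3.3(3) multiplies $H$ by at most $e^{CT^{1.1}}$.

For large $D_0$, the claim holds in each case. Hence $\zeta=\infty$ and $\mathcal C_k$ occurs. If $\kappa=0$, then $G=2J$ has a finite positive limit, and $L(t,\bar x_t)=\xi_t^2\le(1+Y_t)^2$ for $t\ge D_0$. $\square$

## 5. Emergence of two clusters

Let $\mathcal C=\bigcup_k\mathcal C_k$, and let $\pi$ be its probability as a function of the initial state.

### 5.1. Steering

**Lemma 5.1.** (1) *The function $\pi$ has a positive lower bound on each compact subset of $\{Q>0\}\cup\{D>R_0\}$.*

(2) *From distinct initial positions, and for each $k$, the process enters $\Sigma_{R_0}$ with index $k$ with positive probability.*

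*Proof.* Solutions depend continuously on the initial state and the target path, and Wiener measure charges every tube around a continuous path. By Proposition 4.2 and compactness, it therefore suffices to steer each state into the interior of $\Sigma_{R_0}$, with the required index in (2).

We may use jumps of the target, since (3.1) bounds the velocities independently of $B$. We may also use the limits $B=\pm\infty$, in which the particles at the corresponding extreme position share all the weight. On a finite time interval, continuous paths approximate both kinds of control. Finally, it is enough to reach $D>R_0$ with $H_k/D$ small, because we can then move the target to $\bar x$.

(1) If $Q=0$ and $D>R_0$, we are already done. If $Q>0$, one extreme position, say the right one, carries $j<N/2$ particles. With $B=+\infty$ we have $\dot y_N=(N/j-2)y_N$, while differences between the other particles decay like $e^{-t}$. Thus $D\to\infty$ and $H_{N-j}\to0$.

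(2) The preceding argument covers $k=1$ and $k=N-1$. Let $2\le k\le N-2$, and allow constants to depend on the initial data.

Use $B=+\infty$ for a long time $s$, after which $y_{N-1}<0$. Then use $B=-\infty$. Now $|y_1|$ grows like $e^{(N-2)t}$ and $x_N-x_2$ decays like $e^{-t}$. While $y_2\le0$ we have $|y_1|\le N(x_N-x_2)$, so $y_2$ becomes positive within a time bounded independently of $s$.

Stop when $y_k+y_{k+1}=0$. At that moment $|y_1|,y_N\ge ce^{(N-2)s}$, and every $|y_i|$ is at least $(x_{k+1}-x_k)/2\ge ce^{-s}$. Hence $\prod_i|y_i|\ge ce^{(N-2)s}>R_0^N$ for large $s$.

From then on, choose $B$ so that $m=0$. This defines a smooth feedback, because $m$ increases from $y_1$ to $y_N$ as a function of $B$, with positive derivative. Then $\dot y_i=(w_i-1)y_i$, so the signs of the $y_i$ and their product are conserved.

The function $\log w_i+\beta y_i^2$ is affine in $y_i$, and $\sum(w_i-1)=\sum(w_i-1)y_i=0$. Therefore
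$$\frac d{dt}\sum_iy_i^2=-\frac2\beta\sum_i(w_i-1)\log w_i\le0.$$
The orbit is bounded and has a limit point at which all $w_i=1$. There all particles are equidistant from $B$, so $H_k=0$. Moreover $D^N\ge\prod|y_i|>R_0^N$. $\square$

### 5.2. Large and small swarms

**Lemma 5.2.** *For a large constant $R>R_0$, we have $\pi\ge c$ on $\{\rho=0,\ D\ge R\}$.*

*Proof.* Choose an even $C^2$ function $\psi\ge0$ with $|\psi'|\le1$ and $\psi(u)=|u|$ for $|u|\ge1$. Put $V=D+\frac N2\psi(B-\bar x)$, and let $\mathcal L$ be the generator of $(x,B)$. We first show that
$$\mathcal LV\le-D/2\quad\text{on }\{D\ge R\}\setminus\Sigma_R.\tag{5.1}$$

By (2.2), $\dot D\le-D+N\sum\omega_i|y_i|$. Call particle $i$ *remote* if $|x_i-B|\ge\min_j|x_j-B|+\eta D$. Remote particles contribute at most $NDe^{-\beta\eta^2D^2}\le\eta D$ to $\sum\omega_i|y_i|$.

If $B-\bar x\ge1$, every particle with $y_i\le-2\eta D$ is remote. Thus $\sum\omega_i|y_i|\le m+6\eta D$, and
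$$\mathcal LV=\dot D-Nm\le-(1-6N\eta)D.$$
The case $B-\bar x\le-1$ is symmetric. If $|B-\bar x|\le1$, every particle with $|y_i|\ge2\eta D+2$ is remote. Thus $\sum\omega_i|y_i|\le4\eta D$ and $\mathcal LV\le-(1-8N\eta)D+C$. This proves (5.1). In particular, the hitting time $\tau$ of $\Sigma_R\cup\{D=R\}$ is almost surely finite.

On the same region, (3.2) gives $\mathcal L\rho^3\le3\rho-cD\rho^2$. This is at most $C/D$, and it is nonpositive for $\rho\ge1$. By (5.1), $\mathcal L(1/V)\ge D/(2V^2)$, which is at least $c/D$ for $\rho\le1$.

So, for a suitable $C_1$, the process $\rho^3-C_1/V$ stopped at $\tau$ is a local supermartingale bounded below. Hence $\mathbb E\rho_\tau^3\le C_1$. With probability at least $1/2$, the state at time $\tau$ therefore lies in $\Sigma_R$ or in the compact set $\{D=R,\ \rho^3\le2C_1\}$. Proposition 4.2 and Lemma 5.1(1) finish the proof. $\square$

**Lemma 5.3.** *Let $N$ be odd. From any state with $\rho_0=0$ and $D_0$ small enough, $\mathbb P(\sup_tD_t>1)\ge c$.*

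*Proof.* Let $j=(N+1)/2$. Assume $y_j(0)\le0$ and $B_0=0$. Put
$$\epsilon=\frac1{2N^3},\qquad\Lambda=-y_j+\epsilon D,\qquad h=D_0^{-1/3}.$$
Then $\Lambda_0\ge\epsilon D_0$ and $\Lambda\le2D$. By Lemma 3.2(1) and (3.1), $\dot\Lambda\ge\epsilon\delta D$ whenever $B\ge x_N$.

Consider the event that $|B|\le3h$ on $[0,\vartheta h^2]$ and $B\ge2h$ on $[\vartheta h^2,Kh^2]$. Its probability is positive and depends only on $\vartheta$ and $K$.

On the first interval, (3.1) gives $|\dot x_i|\le CD_0^2h$ while $D\le2D_0$. For a small constant $\vartheta$, each particle therefore moves by at most $C\vartheta D_0$, and $\Lambda(\vartheta h^2)\ge\epsilon D_0/2$.

Suppose $D\le1$ throughout the second interval. While $B\ge x_N$ we have $\dot x_N\le C\dot\Lambda$, so $x_N\le C\le h$. Thus $\rho\ge h$ on the whole interval, and (3.2) gives
$$\dot\Lambda\ge c\Lambda\min\{1,h\Lambda\}.$$
Then $\Lambda$ exceeds $2$ within time $C/(hD_0)+C\log h\le Ch^2$. For a large constant $K$ this is a contradiction. $\square$

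## 6. Proof of Theorem 2.1

*Proof.* Assertion (2) and the positivity in (1) follow from Lemma 5.1(2), Proposition 4.2 and the strong Markov property.

• **Step A (assertion (3)).** On $\mathcal C_k$, $J$ converges by (3.3). Set $A=-J_\infty/\kappa$. Then
$$x_1=A+\frac{1-\kappa}{2\kappa}G+o(1).\tag{6.1}$$
By (3.4) and Lemma 3.1(1), almost surely on $\mathcal C_k$, condition (4.2) holds with $t_*=T$ for all sufficiently large $T$.

Lemma 4.1(2) and (4.1) give $\limsup D=\infty$. Lemma 4.1(1), applied at a time when $I\le-T^{1.49}$, gives $\liminf D=0$. Hence $\liminf x_1=A$ by (6.1).

Next, almost surely on $\{I_1=S_1\}$ we have $B_1>0$. Choose a rational $u<1$ with $B>0$ on $[u,1]$. Since $I_1$ has a conditional density given the path up to any fixed $u<1$, we have $I_1>S_u$ almost surely on this event. So $I=S$ on a left neighborhood of $1$.

Now take $T=t$. By scaling, with probability tending to one, one of the following two cases occurs.

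◇ *Case A.1: $S_t-I_t\ge t^{1.45}$.* By Lemma 4.1(1) and (6.1), all particles are at $A+o(1)$. Since $\mathbb P(|B_t-A|\le1\mid\mathcal C_k)\to0$, they bracket the target with vanishing probability.

◇ *Case A.2: $I_t=S_t$, and $\tau=t-2\ell$ satisfies (4.1).* Lemma 4.1(2) gives $|\xi_t|\le1+Y_t\le t^{0.02}$ and $G_t\ge ct^{0.49}$. So the target is bracketed. Moreover, $a=(1+\kappa)z+J$ and $b=(1-\kappa)z-J$.

Since $(Y_t)$ is tight, the two cases prove (2.5).

Brownian scaling is the time shift of the stationary Ornstein–Uhlenbeck process $e^{-u/2}B_{e^u}$, which is mixing. Hence the rescaled path is asymptotically independent of $\mathcal C_k$, and $\mathbb P(I_t=S_t\mid\mathcal C_k)\to p_*$. This proves (3).

• **Step B (assertion (1)).** We use the following form of Lévy's zero–one law. Let $\tau_n\ge n$ be stopping times, and suppose that $\mathbb P(\mathcal A\mid\mathcal F_{\tau_n})\ge c>0$ on $\{\tau_n<\infty\}$ for all large $n$. Then $\mathcal A$ occurs almost surely on $\bigcap_n\{\tau_n<\infty\}$.

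By Lemmas 5.1(1) and 5.2, for each $\varepsilon>0$ the function $\pi$ has a positive lower bound on
$$\{\rho=0\}\cap\big(\{Q\ge\varepsilon\}\cup\{D\ge R\}\big).$$
So, almost surely outside $\mathcal C$, the process eventually leaves each of these sets forever. Along the unbounded set $\{t:\rho_t=0\}$ we then have $Q\to0$, and eventually $D<R$. Lemma 3.2(2) controls the intervals in between. Hence $Q_t\to0$ and $\sup_tD_t<\infty$ almost surely outside $\mathcal C$.

For even $N$ this is the event $\mathcal B$. Also $\mathcal C_{N/2}\subset\mathcal B$, because $G=2J$ converges on $\mathcal C_{N/2}$.

For odd $N$ it means $D_t\to0$. Fix $n_0$, and apply the zero–one law to $\{\sup_{t\ge n_0}D_t>1\}$, using Lemmas 3.1(2) and 5.3. This event occurs almost surely on $\{D_t\to0\}$, for every $n_0$. Therefore $\mathbb P(D_t\to0)=0$ and $\mathbb P(\mathcal C)=1$.

It remains to show that the alternatives exclude each other. For $k\ne k'$ we have $D\le H_k+H_{k'}$, so two alternatives together force $D_t\to0$. One of the two is an unequal split, which contradicts (3). $\square$

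For odd $N$, only unequal splits are available. Averaging (2.5) over $i$ gives
$$\bar x_t=(1-\kappa^2)B_t\mathbf 1_{\{I_t=S_t\}}+O_{\mathbb P}(1).$$
By the mixing property, conditionally on $\mathcal C_k$, the variable $L(t,\bar x_t)/t$ converges in law to $B_1^2\big(1-(1-\kappa^2)\mathbf 1_{\{I_1=S_1\}}\big)^2$. Summing over $k$, we obtain the parity law.

**Corollary 6.1.** *Under $(\mathcal F1)$–$(\mathcal F3)$, the diameter stays bounded with positive probability if and only if $N$ is even. If $N$ is odd, the swarm almost surely stays in a random half-line, $L(t,\bar x_t)/t$ converges in law to a strictly positive random variable, and*
$$\lim_{t\to\infty}\mathbb P\big(x_1(t)<B_t<x_N(t)\big)=1-\sqrt{3/8}.$$

Thus the loss of an odd swarm has the same order in $t$ as the loss of a swarm that never moves.

**Remark 6.2.** For even $N$, tracking is proved on a subset of $\mathcal B$ of positive probability. We have not shown that it holds almost surely on $\mathcal B$. The cases $\sigma>0$, $d\ge2$ and $\lambda_0\ne\lambda_1$ are not treated here.
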